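# Locating Ollivier-Ricci Curvature in the Weisfeiler-Leman Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Ollivier-Ricci curvature is supplied to Graph Neural Networks (GNNs) through structural encodings, Ricci flows and rewiring. It separates some graphs that the two-dimensional Weisfeiler-Leman test (2-WL) cannot, but the extent of this additional power has been unknown. We show that networks making any number of curvature computations, with arbitrary learned costs and random walks, lie strictly between 2-WL and 3-WL. The simulation by 3-WL needs unbounded depth: in the worst case, no GNN of fixed order and depth estimates curvature better than a triangle count does. Nevertheless, curvature adds no countable pattern. With curvature, message passing determines the homomorphism counts of forests and of no other graphs, and 2-WL determines exactly those of graphs of treewidth at most two. Every remaining count fails to be determined even up to a polynomial factor.

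## 1. Introduction

Message passing networks distinguish no more graphs than color refinement (Xu et al., 2019; Morris et al., 2019). A common remedy is to give them geometric information, and the Ollivier-Ricci curvature (Ollivier, 2009) is a popular choice. It has been used to weight messages (Ye et al., 2020), evolve edge lengths (Ni et al., 2019), rewire graphs (Nguyen et al., 2023) and build structural encodings (Fesser & Weber, 2024).

What is known about the resulting expressive power rests largely on examples. Curvature separates the $4\times4$ rook's graph from the Shrikhande graph, which 2-WL does not (Southern et al., 2023), and curvature encodings strictly strengthen message passing (Fesser & Weber, 2024). These facts leave three questions. Does one level of the WL hierarchy contain curvature methods, however often they are iterated? Can a sufficiently high-order GNN of fixed depth replace them? And since curvature responds to short cycles, which substructures does it let a network count? The usual tools do not answer these questions directly, because curvature is the value of an optimization problem and is not given by a formula in subgraph counts.

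**Contribution.** We answer all three questions.

1. **Order.** Every curvature network is bounded by 3-WL. The level cannot be lowered, and the containment is strict (Theorem 4.2).
2. **Depth.** For every $k$ and $L$, an almost flat edge and an edge of curvature almost $-2$ can look identical to $L$ rounds of $k$-WL. This gap is the largest possible (Theorem 4.4).
3. **Counting.** We characterize the homomorphism counts that curvature networks determine. They are the ones that the underlying architecture determines without curvature (Theorems 4.5 and 4.6).

**Organization.** Section 2 reviews earlier work and Section 3 defines the networks. Section 4 states the results. Section 5 constructs graphs that agree on every transport computation but have different pattern counts. Section 6 concludes, and the supplement contains the proofs.

**Notation.** Graphs $G=(V,E)$ are finite, simple and undirected, and $n=|V|$. The neighborhood of $u$ is $\mathcal N_u$ and the hop distance is $d$. Double braces denote multisets. We write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$. The categorical product $G\times K$ satisfies $\hom(F,G\times K)=\hom(F,G)\hom(F,K)$.

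## 2. Related Work

**Curvature and expressivity:** The closest works are Southern et al. (2023) and Fesser & Weber (2024), described above. On strongly regular graphs, the Lin-Lu-Yau variant of curvature reduces to a matching number (Bonini et al., 2020), and on conference graphs it depends only on the parameters (Chen et al., 2024). Those results concern a fixed cost and a fixed family of walks. A recent preprint (arXiv:2612.16705) compares Forman-type profiles, built from cycle counts, with the WL hierarchy. Micaletto & Nigrelli (2026) find the range of Ollivier-Ricci curvatures compatible with partial neighbor lists. In our depth bound the network receives the entire graph.

**Counting power:** Homomorphism counts characterize the WL tests (Dvořák, 2010; Dell et al., 2018) and serve as a measure of GNN expressivity (Zhang et al., 2024). The subgraph counts determined by WL tests were studied by Arvind et al. (2020), Neuen (2024) and Lanzinger & Barceló (2024). Our reductions through minors and products follow techniques of Curticapean et al. (2017) and Seppelt (2024). The new ingredient is a class of graph pairs that is closed under these reductions and defeats every transport computation.

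**Linear programs and locality:** Color refinement reduces linear programs (Grohe et al., 2014). Lemma 4.1 is a version of this principle for transport, under a hypothesis weaker than equitability. The weaker hypothesis is what permits our counting lower bounds. Our depth bound adapts the degree-padding construction of Kapralov et al. (2020) for maximum matching, which is related to the lower bounds of Kuhn et al. (2016).

## 3. Preliminaries

### 3.1 The Weisfeiler-Leman Hierarchy

We use the folklore numbering. Thus 1-WL is color refinement, and our $k$-WL for $k\ge2$ is called $(k+1)$-WL in much of the GNN literature. It first colors each $k$-tuple by its equalities and adjacencies. In each round, it appends the multiset, over $w\in V$, of the lists of $k$ colors obtained by substituting $w$ in each position. We use three standard facts.

**(F1)** Two graphs are not separated by $k$-WL if and only if they satisfy the same sentences of $C^{k+1}$, first-order logic with counting quantifiers and $k+1$ variables. The color histogram after $L$ rounds is determined by counting sentences of quantifier rank $k+L$ (Cai et al., 1992).

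**(F2)** Two graphs are not separated by $k$-WL if and only if they have equal homomorphism counts from all graphs of treewidth at most $k$ (Dvořák, 2010; Dell et al., 2018).

**(F3)** For every $q$ there is an $r$ with the following property. If a bijection between two vertex-labeled graphs preserves the isomorphism types of rooted balls of radius $r$, then Duplicator wins the $q$-round bijective game on them. A win in this game implies agreement on all counting sentences of quantifier rank $q$ (Nurmonen, 1996; Hella et al., 1999).

### 3.2 Transport and Curvature

For a cost $D:V^2\to\mathbb R$ and probability vectors $\mu,\nu$ on $V$, let

$$
W_D(\mu,\nu)=\min_\pi\sum_{p,q}\pi(p,q)D(p,q),
$$

where $\pi$ ranges over the couplings of $\mu$ and $\nu$. Let $\operatorname{Opt}_D(\mu,\nu)$ be the set of pairs that carry positive mass in at least one optimal coupling.

Given a metric $D$ and a random walk $(m_u)_{u\in V}$, the curvature is

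$$
\kappa(u,v)=1-\frac{W_D(m_u,m_v)}{D(u,v)}.
$$

The *$\alpha$-lazy* walk leaves mass $\alpha$ at $u$ and spreads the rest uniformly over $\mathcal N_u$. The *standard curvature* uses $D=d$ and $\alpha=0$. On an edge it satisfies

$$
3\tau-2\le\kappa(u,v)\le\tau,\qquad \tau=\frac{|\mathcal N_u\cap\mathcal N_v|}{\max(\deg u,\deg v)}. \tag{1}
$$

Indeed, $m_u$ and $m_v$ share mass $\tau$, and the remaining mass travels a distance between $1$ and $3$. The upper bound appears in Jost & Liu (2014) and Nguyen et al. (2023, Lemma 4.1).

### 3.3 Curvature Networks

A *curvature network* maintains a feature $X(u,v)$ for each ordered pair. Initially the feature records whether $u,v$ are equal, adjacent or neither. The network applies finitely many layers of two kinds.

A **pair layer** computes

$$
X'(u,v)=\phi\Big(X(u,v),\,X(v,u),\,\{\!\{(X(u,w),X(w,v)):w\in V\}\!\}\Big).
$$

A **transport layer** forms a cost $D(p,q)=\delta(X(p,q))$ and a random walk $m_u(p)=\omega(X(u,p))$. A preceding pair layer can perform the normalization. With $\operatorname{Opt}(u,v)=\operatorname{Opt}_D(m_u,m_v)$, the layer appends to $X(u,v)$ the number and the two sets

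$$
W_D(m_u,m_v),\qquad \{X(p,q):(p,q)\in\operatorname{Opt}(u,v)\},\qquad \{X(p,q):(u,v)\in\operatorname{Opt}(p,q)\}. \tag{2}
$$

The output is a function of the multiset of final features. All functions are arbitrary, and both they and the depth may depend on $n$.

Pair layers alone have the power of 2-WL. They implement message passing, matrix products, shortest paths and global rankings. Curvature networks therefore include curvature encodings, multi-step walks and any finite run of Ricci flow with edge removal.

The sets in (2) also allow rewiring guided by transport plans, in the manner of Nguyen et al. (2023), with all ties retained. For example, a network can select the edges of least curvature and join the most distant pairs used by their optimal plans.

A *local curvature network* is the following special case. It keeps features only on nodes and directed edges and updates them by message passing. Its transport layers use the shortest path metric of positive edge lengths and a walk supported on closed neighborhoods, both computed from the features. They append $\kappa(u,v)$ to each edge. This class covers message passing with curvature encodings or with Ricci flow weights.

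A class of networks *determines* a graph parameter if the parameter agrees on any two graphs that no network in the class separates.

## 4. Analysis Based on Balanced Partitions

Let $\chi$ color $V^2$, and partition $V$ into cells. A *block* is a nonempty set

$$
B(S,T,c)=\{(p,q)\in S\times T:\chi(p,q)=c\},
$$

where $S,T$ are cells and $c$ is a color. The partition is *balanced* if each block $B(S,T,c)$ is exactly the support of some coupling of the uniform distributions on $S$ and $T$.

**Lemma 4.1.** *Suppose that the partition is balanced, that $\mu,\nu$ are constant on cells, and that $D=\delta\circ\chi$. Then $W_D(\mu,\nu)$ is the value of the following program, which has one variable for each block:*

$$
\min_{z\ge0}\sum_{S,T,c}\delta(c)z_{STc}\quad\text{subject to}\quad\sum_{T,c}z_{STc}=\mu(S),\quad\sum_{S,c}z_{STc}=\nu(T). \tag{3}
$$

*Moreover, $\operatorname{Opt}_D(\mu,\nu)$ is the union of the blocks whose variable is positive in some minimizer.*

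Program (3) depends on which blocks exist, but the sizes of the blocks do not enter it. We use the first property for upper bounds and the second to hide pattern counts.

### 4.1 Curvature and Order

**Theorem 4.2.**

1. *If 3-WL does not separate two graphs, then no curvature network does.*
2. *The standard edge curvatures separate two graphs that 2-WL does not separate.*
3. *There are two graphs that 3-WL separates and no curvature network does.*

Part 2 is the known example of Southern et al. (2023). Together with part 1, it shows that the WL dimension of curvature is exactly three. Iterating a Ricci flow, learning its metric and rewiring between its steps never raise this dimension.

Shortest path costs need much less than the full 3-WL test.

**Proposition 4.3.** *Let $D$ be the shortest path metric of a connected graph with positive edge lengths. Then $W_D(\mu,\nu)$ is determined by color refinement with initial colors $(\mu(p),\nu(p))$ and with the lengths as edge colors.*

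For a one-step walk, these initial colors are obtained in one round after marking $u$ and $v$. Hence message passing with two marked vertices, as in Huang et al. (2023), determines edge curvature when run to stability on the whole graph.

### 4.2 Curvature and Depth

Standard curvature depends only on the vertices within distance two of an edge. One might therefore expect a few layers of a high-order GNN to approximate it. This fails at every order.

**Theorem 4.4.** *Fix $k,L\ge1$, $t\in[0,1)$ and $\varepsilon>0$. There are graphs $G_0,G_1$, each with a marked edge $uv$, such that:*

1. *With $u$ and $v$ individually marked, $L$ rounds of $k$-WL give equal color histograms.*
2. *The quantity $\tau$ in (1) is the same in both graphs, and $|\tau-t|\le\varepsilon$.*
3. *The standard curvatures satisfy $\kappa_{G_0}(u,v)\ge\tau-\varepsilon$ and $\kappa_{G_1}(u,v)\le3\tau-2+\varepsilon$.*

Thus both ends of (1) are approached by indistinguishable edges. Taking $t=0$, any predictor bounded by a fixed number of rounds of a fixed WL test has worst-case error at least $1$. By (1), the predictor $2\tau-1$, which uses one round of 2-WL, has error at most $1$. The optimal worst-case error is therefore exactly $1$ for all $k\ge2$ and $L\ge1$.

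### 4.3 Curvature and Counting

A *motif parameter* is a finite sum $\sum_jc_j\hom(F_j,\cdot)$ with nonzero coefficients and pairwise non-isomorphic $F_j$. Subgraph counts and induced subgraph counts have this form (Curticapean et al., 2017).

**Theorem 4.5.** *Curvature networks determine a motif parameter if and only if every $F_j$ has treewidth at most two. Moreover, for each $F$ of treewidth at least three there is a $c>0$ with the following property. For infinitely many $n$, there are $n$-vertex graphs $G,H$ that no curvature network separates and that satisfy*

$$
\hom(F,G)>n^c\hom(F,H).
$$

Curvature networks and 2-WL therefore determine the same motif parameters. In particular, curvature networks cannot count 4-cliques. By the result of Arvind et al. (2020) for 2-WL, they count cycles of length $\ell$ exactly when $\ell\le7$.

The analogous statement for homomorphism counts holds one level lower.

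**Theorem 4.6.** *Local curvature networks determine $\hom(F,\cdot)$ if and only if $F$ is a forest.*

The proof shows that these networks cannot even decide whether a graph contains a triangle.

## 5. Transport Twins

To prove Theorem 4.5 we need graphs on which every learned transport problem has the same answer, at every layer.

Let $\chi_0$ and $\chi_1$ color the ordered pairs of two vertex sets. We call them *twins* if the following conditions hold, where $\chi$ stands for either coloring.

**(T1)** Each color occurs equally often in $\chi_0$ and $\chi_1$.

**(T2)** By a rule common to both colorings, $\chi(u,v)$ determines:

- whether $u=v$, and the color $\chi(v,u)$;
- the multiset $\{\!\{(\chi(u,w),\chi(w,v)):w\in V\}\!\}$;
- the set $\{(\chi(u,p),\chi(v,p),\chi(u,q),\chi(v,q),\chi(p,q)):p,q\in V\}$.

**(T3)** For all $u,v$, the partition of the vertices $p$ according to $(\chi(u,p),\chi(v,p))$ is balanced.

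Two graphs are *twins* if their edges are specified by the same set of colors in twin colorings. The last item of (T2) ignores multiplicities, so four-vertex patterns may occur with different frequencies.

**Proposition 5.1.** *No curvature network separates twin graphs.*

**Lemma 5.2.** *Coordinatewise products of twin colorings are twins. The discrete coloring $\chi(a,b)=(a,b)$ of any finite set is a twin of itself.*

It remains to find one nontrivial pair. On $V=\mathbb F_2^5\times\mathbb F_2^5$, with $e_1=(1,0,0,0,0)$, define

$$
f_i(x,y)=(x+e_1)\cdot y+i\,x_1x_2x_3,\qquad i\in\{0,1\}. \tag{4}
$$

Let $\Gamma_i$ join $u$ and $v$ when $f_i(u+v)=1$. The functions (4) are bent functions of Maiorana-McFarland type, and Cayley graphs of bent functions are strongly regular (Bernasconi & Codenotti, 1999). We verify directly the stronger properties that we need.

**Proposition 5.3.** *The graphs $\Gamma_0$ and $\Gamma_1$ are twins, and $\hom(K_4,\Gamma_0)\ne\hom(K_4,\Gamma_1)$.*

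Every graph of treewidth at least three has a $K_4$ minor. Lemma 5.2 lets us place this one pair along any such minor, which yields Theorem 4.5.

## 6. Conclusion

Curvature networks lie strictly between the second and third WL levels. Curvature carries matching information that no GNN of fixed order and depth can recover, yet it adds no homomorphism count to message passing or to 2-WL. Curvature encodings and substructure encodings therefore provide different information.

**Limitations.** Our results concern worst-case expressivity and do not address training or generalization. Transport layers expose exact optimal values and optimal supports. We do not cover entropically regularized values or the masses of a particular plan. Implementations that choose a plan or break ties arbitrarily need not be isomorphism invariant, and they also fall outside the model.

## References

- Arvind, V., Fuhlbrück, F., Köbler, J., and Verbitsky, O. On Weisfeiler-Leman invariance: subgraph counts and related graph properties. *JCSS*, 2020.
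- Bernasconi, A. and Codenotti, B. Spectral analysis of Boolean functions as a graph eigenvalue problem. *IEEE Trans. Computers*, 1999.
- Bonini, V. et al. Condensed Ricci curvature of complete and strongly regular graphs. *Involve*, 2020.
- Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Chen, K., Liu, S., and Zhang, H. Curvature and local matchings of conference graphs and extensions. Preprint, 2024.
- Curticapean, R., Dell, H., and Marx, D. Homomorphisms are a good basis for counting small subgraphs. *STOC*, 2017.
- Dell, H., Grohe, M., and Rattan, G. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.
- Dvořák, Z. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.
- Fesser, L. and Weber, M. Effective structural encodings via local curvature profiles. *ICLR*, 2024.
- Grohe, M., Kersting, K., Mladenov, M., and Selman, E. Dimension reduction via colour refinement. *ESA*, 2014.
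- Hella, L., Libkin, L., and Nurmonen, J. Notions of locality and their logical characterizations over finite models. *J. Symbolic Logic*, 1999.
- Huang, Y., Peng, X., Ma, J., and Zhang, M. Boosting the cycle counting power of graph neural networks with I²-GNNs. *ICLR*, 2023.
- Jost, J. and Liu, S. Ollivier's Ricci curvature, local clustering and curvature-dimension inequalities on graphs. *Discrete Comput. Geom.*, 2014.
- Kapralov, M., Mitrović, S., Norouzi-Fard, A., and Tardos, J. Space efficient approximation to maximum matching size from uniform edge samples. *SODA*, 2020.
- Kuhn, F., Moscibroda, T., and Wattenhofer, R. Local computation: lower and upper bounds. *JACM*, 2016.
- Lanzinger, M. and Barceló, P. On the power of the Weisfeiler-Leman test for graph motif parameters. *ICLR*, 2024.
- Lovász, L. *Large Networks and Graph Limits*. AMS, 2012.
- Micaletto, G. and Nigrelli, T. Local limits and fast bounds for Ollivier-Ricci curvature. arXiv:2603.13535, 2026.
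- Morris, C. et al. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.
- Neuen, D. Homomorphism-distinguishing closedness for graphs of bounded treewidth. *STACS*, 2024.
- Nguyen, K., Nong, H., Nguyen, V., Ho, N., Osher, S., and Nguyen, T. Revisiting over-smoothing and over-squashing using Ollivier-Ricci curvature. *ICML*, 2023.
- Ni, C.-C., Lin, Y.-Y., Luo, F., and Gao, J. Community detection on networks with Ricci flow. *Scientific Reports*, 2019.
- Nurmonen, J. On winning strategies with unary quantifiers. *J. Logic and Computation*, 1996.
- Ollivier, Y. Ricci curvature of Markov chains on metric spaces. *J. Functional Analysis*, 2009.
- Seppelt, T. Logical equivalences, homomorphism indistinguishability, and forbidden minors. *Information and Computation*, 2024.
- Southern, J., Wayland, J., Bronstein, M., and Rieck, B. Curvature filtrations for graph generative model evaluation. *NeurIPS*, 2023.
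- *The role of edge geometry in graph neural networks.* arXiv:2612.16705, 2026.
- Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.
- Ye, Z., Liu, K. S., Ma, T., Gao, J., and Chen, C. Curvature graph network. *ICLR*, 2020.
- Zhang, B., Gai, J., Du, Y., Ye, Q., He, D., and Wang, L. Beyond Weisfeiler-Lehman: a quantitative framework for GNN expressiveness. *ICLR*, 2024.

---

# Supplement

## A. Proofs

### A.1 Proof of Lemma 4.1

The block masses of any coupling form a feasible point of (3) with the same cost.

Conversely, for each block choose a coupling $\pi_{STc}$ of the uniform distributions on $S$ and $T$ whose support is that block. If $z$ is feasible, put $\pi=\sum z_{STc}\pi_{STc}$. Its first marginal at $p\in S$ is $\mu(S)/|S|=\mu(p)$, and likewise its second marginal is $\nu$. Its cost equals that of $z$, and its support is the union of the blocks with $z_{STc}>0$.

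The two minima therefore coincide, and both maps send minimizers to minimizers. This also gives the description of $\operatorname{Opt}_D$. ∎

### A.2 Proof of Theorem 4.2

**Part 1.** By (F1), the two graphs satisfy the same $C^4$ sentences. For a tuple of length at most three in either graph, let $\operatorname{tp}$ denote its type, the set of $C^4$ formulas that it satisfies. Only finitely many types occur, so within these two graphs each type is defined by a single formula. In particular, the graphs have the same multiset of pair types.

We show by induction over the layers that $X(u,v)$ is a function of $\operatorname{tp}(u,v)$, with the same function in both graphs. This holds initially. A pair layer preserves it, because $C^4$ can count the vertices $w$ with prescribed $\operatorname{tp}(u,w)$ and $\operatorname{tp}(w,v)$.

For a transport layer, fix $(u,v)$. Color pairs by their types and take the cells

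$$
S_\sigma=\{p:\operatorname{tp}(u,v,p)=\sigma\}.
$$

Their sizes are determined by $\operatorname{tp}(u,v)$. The type $\sigma$ determines $\operatorname{tp}(u,p)$ and $\operatorname{tp}(v,p)$, and hence $m_u(p)$ and $m_v(p)$.

The statement "exactly $j$ vertices $q$ satisfy $\operatorname{tp}(u,v,q)=\rho$ and $\operatorname{tp}(p,q)=c$" is a $C^4$ formula in $u,v,p$. Thus all $p\in S_\sigma$ have the same degree in the block $B(S_\sigma,S_\rho,c)$, and this degree depends only on $\sigma,\rho,c$. The same holds for the vertices $q\in S_\rho$. The uniform distribution on each block therefore has uniform marginals, so the partition is balanced.

All the data of program (3) are now determined by $\operatorname{tp}(u,v)$. By Lemma 4.1, so is $W_D(m_u,m_v)$. The lemma also expresses $(p,q)\in\operatorname{Opt}(u,v)$ as a disjunction, common to both graphs, of conditions

$$
\operatorname{tp}(u,v,p)=\sigma\ \wedge\ \operatorname{tp}(u,v,q)=\rho\ \wedge\ \operatorname{tp}(p,q)=c.
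$$

This is a $C^4$ formula. Conjoin it with a prescribed type for one of the two pairs, and existentially quantify that pair. It follows that both sets in (2) are determined by the type of the remaining pair. This completes the induction, and the outputs agree.

**Part 2.** The rook's graph $K_4\,\square\,K_4$ and the Shrikhande graph are strongly regular with parameters $(16,6,2,2)$, so 2-WL does not separate them. After the common mass is cancelled, each edge has four sources and four sinks, each of mass $1/6$.

In the rook's graph these can be matched along edges, so every edge has $\kappa=1/3$.

The Shrikhande graph is the Cayley graph of $\mathbb Z_4^2$ with generators $\pm(1,0),\pm(0,1),\pm(1,1)$. For $u=(0,0)$ and $v=(1,0)$, the sinks are $u,(2,0),(1,3),(2,1)$. The sources $(0,1)$ and $(3,3)$ both have $u$ as their only adjacent sink. Hence $\kappa(u,v)<1/3$.

**Part 3.** Combine Propositions 5.1 and 5.3 with (F2), noting that $K_4$ has treewidth three. ∎

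### A.3 Proof of Proposition 4.3

Write $\ell$ for the edge lengths. By Kantorovich duality,

$$
W_D(\mu,\nu)=\max\Big\{\sum_pf(p)(\mu(p)-\nu(p)):\ |f(p)-f(q)|\le\ell(pq)\text{ for all }pq\in E\Big\}.
$$

Replace a feasible $f$ by its average on each stable color class. The objective does not change. If an edge of length $a$ joins classes $S$ and $T$, then the edges of length $a$ between them form a biregular relation. Averaging their constraints shows that the means of $f$ on $S$ and $T$ differ by at most $a$. The averaged function is therefore feasible.

We may thus maximize over functions that are constant on classes. The resulting program involves only the class sizes, the initial colors and the lengths occurring between classes. Color refinement determines all of these. ∎

### A.4 Proof of Theorem 4.4

**Step 1: degree padding.** We claim that for every $r\ge0$ and $\eta>0$ there are bipartite graphs $B_0,B_1$, with all four sides of the same size $s$, such that:

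- their histograms agree after $r$ rounds of color refinement, started from the colors (side, degree);
- $B_0$ has a matching of size greater than $(1-\eta)s$;
- $B_1$ has a vertex cover of size less than $\eta s$.

We also maintain that exactly two degrees $a<b$ occur, and that all four sides contain the same number of vertices of each degree.

For $r=0$, let $B_0$ consist of $K_{h,h}$ and $h^2$ disjoint edges. Let $B_1$ consist of $2h$ stars with $h$ leaves each, with $h$ centers on each side. Then $s=h^2+h$, the graph $B_0$ has a perfect matching, and $B_1$ has a cover of size $2h$. Choose $h$ large.

To pass from $r$ to $r+1$, take $M$ disjoint copies of $B_i$. Add $b-a$ new vertices on each side, and join each of them to every vertex of degree $a$ on the opposite side. All old vertices now have degree $b$. For large $M$, the new vertices have a common larger degree. Their number does not depend on $M$. We can therefore leave them unmatched, or add them to the cover, and retain both strict inequalities for large $M$.

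The following two assertions hold for $0\le j\le r+1$, by rules independent of $i$:

- The new round-$j$ color of an old vertex is determined by its old round-$(j-1)$ color. Here round $-1$ records only the side.
- The round-$j$ color of a new vertex is determined by its side.

Both are clear for $j=0$. Assume them for some $j\le r$. The old round-$j$ color of a vertex determines the multiset of old round-$(j-1)$ colors of its old neighbors. It also determines its old degree, and hence its number of new neighbors. This gives the first assertion for $j+1$. The multiset seen by a new vertex is determined by the old round-$j$ histogram, which is the same in $B_0$ and $B_1$. This gives the second assertion.

The new histograms thus agree after $r+1$ rounds, which proves the claim.

**Step 2: higher-order tests.** Take $r$ from (F3) for $q=k+L$. Every finite graph has finite covering graphs of arbitrarily large girth. Replace $B_0,B_1$ by covering graphs of girth greater than $2r+1$. By taking disjoint copies, we can give them the same number of sheets and make $s$ as large as we wish. Colors, matchings and vertex covers all lift, so the three properties persist.

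Each ball of radius $r$ is now a tree, whose rooted and side-labeled isomorphism type is determined by the round-$r$ color of its center. By (F3), Duplicator wins the $q$-round bijective game on the side-labeled graphs.

Construct $G_i$ from $B_i$ as follows. Add an edge $uv$, join $u$ to the left side, and join $v$ to the right side. Then add $z$ vertices adjacent only to $u$ and $v$. Duplicator extends each bijection by the identity on the added vertices. This still wins, because adjacency to these vertices depends only on the side. Part 1 follows from (F1).

**Step 3: curvature.** Both $u$ and $v$ have degree $\Delta=s+z+1$, and $\tau=z/\Delta$. For large $s$ we can choose $z$ so that $|\tau-t|\le\varepsilon$.

In $G_0$, leave the common mass in place, send the mass at $v$ to $u$, and use the matching. The remaining mass travels a distance of at most three. Hence

$$
W_d(m_u,m_v)\le\frac{1+s+2\eta s}{\Delta}\le1-\tau+2\eta.
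$$

In $G_1$, let $C$ be the small vertex cover of $B_1$, and let $R$ be the right side minus $C$. The function $f(p)=\min\{3,d(p,R)\}$ is 1-Lipschitz. A left vertex outside $C$ is adjacent only to $u$ and to right vertices in $C$. None of these lies in $R$ or has a neighbor in $R$. Thus $f=3$ on the left side outside $C$, while $f=0$ on $R$. Since $f(v)-f(u)\ge-1$, duality gives

$$
W_d(m_u,m_v)\ge\frac{3s-3|C|-1}{\Delta}\ge3(1-\tau)-3\eta-\frac4s.
$$

Taking $\eta$ small and $s$ large proves part 3. ∎

### A.5 Proof of Theorem 4.5

Pair layers simulate 2-WL, so sufficiency follows from (F2). For necessity we use the results of Section 5, which are proved independently in A.7–A.9.

**One pattern.** Let $F$ have treewidth at least three. Then $F$ has a $K_4$ minor. Fix four disjoint connected branch sets, a spanning tree in each, and one connecting edge for each of the six pairs of branch sets.

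For $U\subseteq V(F)$, define a graph $G_i^U$ on $V(\Gamma_i)\times U$. Join $(p,a)$ and $(q,b)$ when $ab\in E(F)$ and the applicable condition holds:

- $p=q$, if $ab$ belongs to one of the four trees;
- $pq\in E(\Gamma_i)$, if $ab$ is one of the six connecting edges;
- no condition, otherwise.

Adjacency depends only on the product of the coloring of $\Gamma_i$ with the discrete coloring of $U$. By Lemma 5.2, $G_0^U$ and $G_1^U$ are twins.

By inclusion-exclusion,

$$
\sum_{U\subseteq V(F)}(-1)^{|V(F)|-|U|}\hom(F,G_i^U) \tag{5}
$$

counts the homomorphisms $F\to G_i^{V(F)}$ whose second coordinate is surjective. That coordinate is then a bijective endomorphism of $F$, and so an automorphism. Each automorphism contributes equally.

When the second coordinate is the identity, the first is constant on each branch set. The four constants form a homomorphism $K_4\to\Gamma_i$, and the $j$ vertices outside the branch sets are unconstrained. Hence (5) equals

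$$
|\operatorname{Aut}(F)|\cdot1024^{\,j}\cdot\hom(K_4,\Gamma_i).
$$

This depends on $i$ by Proposition 5.3. Some $U$ therefore gives twins $G,H$ with $\hom(F,G)>\hom(F,H)$.

**Polynomial gap.** Let $n_0$ be the number of vertices of $G$ and $H$. Choose $c>0$ with $\hom(F,G)>n_0^c\hom(F,H)$. The $t$-th categorical powers of $G$ and $H$ are twins on $n=n_0^t$ vertices. Raising the inequality to the power $t$ gives the stated gap, and Proposition 5.1 shows that no curvature network separates these powers.

**Motif parameters.** Let $\Phi=\sum_jc_j\hom(F_j,\cdot)$, where some $F_j$ has treewidth at least three. Take twins $G,H$ on which its count differs. For every graph $K$, the products $G\times K$ and $H\times K$ are twins, and

$$
\Phi(G\times K)-\Phi(H\times K)=\sum_jc_j\big(\hom(F_j,G)-\hom(F_j,H)\big)\hom(F_j,K).
$$

The functions $\hom(F_j,\cdot)$ are linearly independent (Lovász, 2012), and at least one coefficient on the right is nonzero. Thus some $K$ makes the difference nonzero. ∎

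### A.6 Proof of Theorem 4.6

Local curvature networks simulate 1-WL, so they determine the counts of forests by (F2).

For the converse, consider two regular graphs with the same degree and the same number of vertices. Suppose that, for each $\alpha$, all edges of both graphs have the same $\alpha$-lazy curvature. Then no local curvature network separates them. Indeed, by induction all nodes share one feature and all directed edges share one feature. The learned lengths are therefore constant, and the learned walk is $\alpha$-lazy for a common $\alpha$.

Now let $F$ contain a cycle. If its treewidth is at least three, Theorem 4.5 applies. Otherwise $F$ is 3-colorable, and there are two cases.

**$F$ is not bipartite.** Compare the following 6-regular Cayley graphs on 4096 vertices:

- the triangular torus on $\mathbb Z_{64}^2$, with generators $\pm(1,0),\pm(0,1),\pm(1,1)$;
- the cubic torus on $\mathbb Z_{16}^3$, with generators $\pm e_1,\pm e_2,\pm e_3$.

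For a generator $g$ and any $\alpha$, translation by $g$ gives $W_d(m_0,m_g)\le1$. For the reverse inequality, choose a signed coordinate $\lambda$ with $\lambda(g)=1$. It changes by at most one along any edge. Let $f(p)$ be the cyclic distance from $\lambda(p)$ to $-1$. Then $f$ is 1-Lipschitz. On the supports of $m_0$ and $m_g$ we have $\lambda\in\{-1,0,1,2\}$ and $f=\lambda+1$. The two means of $f$ differ by one, so $W_d(m_0,m_g)=1$.

All lazy curvatures of both graphs thus vanish. The first graph contains a triangle, so $F$ maps to it. The second is bipartite, so $F$ does not map to it.

**$F$ is bipartite.** Compare four copies of $K_{3,3}$ with three copies of the cube $Q_3$. Both graphs are 3-regular and triangle-free on 24 vertices. For every edge $uv$, there is a perfect matching between $\mathcal N_u\setminus\{v\}$ and $\mathcal N_v\setminus\{u\}$. All excess mass can thus move along single edges, and with $\beta=(1-\alpha)/3$,

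$$
W_d(m_u,m_v)=|\alpha-\beta|+2\beta
$$

in both graphs.

Take a component of $F$ with $j$ vertices and a spanning tree of it. The tree has $24\cdot3^{j-1}$ homomorphisms into either graph. In the copies of $K_{3,3}$, all of them are homomorphisms of the component.

If the component has a non-tree edge, its endpoints are joined by a tree path of odd length at least three. Map this path to a walk between antipodal vertices of a cube, and extend the map to the tree. The result does not preserve the non-tree edge, so this component has strictly fewer homomorphisms into the cubes. Multiplying over the components shows that the counts of $F$ differ. ∎

### A.7 Proof of Proposition 5.1

We show by induction that $X(u,v)$ is a function of $\chi(u,v)$, common to both graphs. The first two items of (T2) handle the initial features and the pair layers.

For a transport layer, fix $u,v$ and use the partition in (T3). The measures $m_u,m_v$ are constant on its cells, with values determined by the cell labels. By (T2), the color $\chi(u,v)$ determines the cell sizes and the list of blocks. It therefore determines program (3). By Lemma 4.1, it determines the value $W_D(m_u,m_v)$, the optimal blocks and the first set in (2).

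Apply this conclusion with $(p,q)$ as the base pair. Whether $(u,v)\in\operatorname{Opt}(p,q)$ depends only on the colors among these four vertices. Since reversal of a pair is determined by its color, it depends only on $\chi(u,v)$ and the 5-tuple in (T2). That tuple also determines $X(p,q)$. The set of tuples that occur is determined by $\chi(u,v)$, and hence so is the second set in (2).

Finally, (T1) gives equal multisets of final features. ∎

### A.8 Proof of Lemma 5.2

The product coloring is $((u,a),(v,b))\mapsto(\chi(u,v),\chi'(a,b))$. Equality and reversal are determined coordinatewise. The multiplicities in (T1) and (T2) multiply, and the sets of 5-tuples are Cartesian products. Cells and blocks are also products. The product of two couplings with the required supports has the required product support, which gives (T3).

In the discrete coloring, a color identifies its pair and every cell is a singleton, so all conditions hold. ∎

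### A.9 Proof of Proposition 5.3

Here $n=1024$. Give diagonal pairs a color of their own, and put $\chi_i(u,v)=f_i(u+v)$ for $u\ne v$. Fix $i$ and write $M(u,v)=(-1)^{f_i(u+v)}$. This matrix is symmetric with diagonal entries $1$.

**Character sums.** For distinct $u,v,w$,

$$
\sum_pM(u,p)=32,\qquad\sum_pM(u,p)M(v,p)=0,\qquad\Big|\sum_pM(u,p)M(v,p)M(w,p)\Big|=32. \tag{6}
$$

For the first identity, summing $(-1)^{f_i(x,y)}$ over $y$ forces $x=e_1$, where the cubic term vanishes.

For the second, write $u+v=(a,b)$ and consider $f_i(x,y)+f_i(x+a,y+b)$. The coefficient of $y$ is $a$, so the sum vanishes if $a\ne0$. If $a=0$, the expression equals $(x+e_1)\cdot b$ with $b\ne0$, and the sum again vanishes.

For the third, the exponent is affine in $y$, with coefficient $x$ plus a constant vector. Exactly one value of $x$ contributes, and it contributes $\pm32$.

**Cells.** The first identity in (6) gives (T1). For $u\ne v$ and signs $\sigma,\sigma'$, the number of $p$ with $M(u,p)=\sigma$ and $M(v,p)=\sigma'$ is $256+8\sigma+8\sigma'$. Removing $p=u$ and $p=v$ changes these numbers in a way determined by $\chi_i(u,v)$. Together with regularity, this proves the first two items of (T2).

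For $u\ne v$, the partition in (T3) consists of $\{u\}$, $\{v\}$ and four *large* cells, of sizes between 238 and 272. By (6), every sign pattern with respect to three distinct vertices is realized by at least

$$
\frac{1024-3\cdot32-32}{8}-3=109
$$

other vertices.

For $u=v$, the partition consists of $\{u\}$ and two large cells, of sizes 496 and 527. Any vertex other than $u$ sees each off-diagonal color at least 238 times in each of them.

In both cases, every large cell has at least 238 vertices. Also, each vertex of a large cell sees each off-diagonal color on at least $2/5$ of every large cell.

It follows that both off-diagonal colors give blocks between any two large cells. The diagonal color gives a block exactly between a cell and itself. Between a singleton cell and any cell there is one block, whose color is specified by the cell labels. The list of blocks therefore depends only on $\chi_i(u,v)$, which completes (T2).

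**Balance.** Diagonal blocks support the identity coupling, and blocks involving a singleton support the product coupling. Consider large cells $S,T$ and an off-diagonal color $c$. We claim that if $P\subseteq S$ and $Q\subseteq T$ are nonempty and $P\times Q$ contains no pair of color $c$, then

$$
\frac{|P|}{|S|}+\frac{|Q|}{|T|}<1. \tag{7}
$$

By the degree bound above, each fraction is at most $3/5$. If (7) fails, each is therefore at least $2/5$, so $|P|,|Q|\ge95$.

The matrix $M$ is constant on $P\times Q$ away from the diagonal, and this rectangle has at most $\sqrt{|P||Q|}$ diagonal entries. By (6), $MM^{\top}=1024I$, so $M$ has operator norm 32. Hence

$$
|P||Q|-2\sqrt{|P||Q|}\le\big|\mathbf 1_P^\top M\mathbf 1_Q\big|\le32\sqrt{|P||Q|}.
$$

This gives $\sqrt{|P||Q|}\le34$, a contradiction. Thus (7) holds.

Now put mass $\epsilon>0$ on every pair of the block. Subtract the resulting marginals from the uniform distributions on $S$ and $T$. For small $\epsilon$, the remainders $\mu',\nu'$ are positive and have the same total mass $Z$. Since (7) is strict, for small $\epsilon$ they satisfy $\mu'(P)+\nu'(Q)\le Z$ whenever $P\times Q$ misses the block. This inequality is trivial if $P$ or $Q$ is empty.

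By the weighted form of Hall's theorem, $\mu'$ and $\nu'$ have a coupling supported inside the block. Adding back the masses $\epsilon$ gives a coupling of the uniform distributions whose support is the entire block. This proves (T3), so $\Gamma_0$ and $\Gamma_1$ are twins.

**Clique counts.** Set

$$
\Lambda_i=\sum_{p_1,\dots,p_4}\ \prod_{j<l}M(p_j,p_l).
$$

Translate $p_1$ to zero and call the other three points $a,b,c$. The third finite difference of a quadratic polynomial vanishes, and that of $x_1x_2x_3$ over $\mathbb F_2$ is a determinant. Since $f_i(0)=0$,

$$
f_i(a)+f_i(b)+f_i(c)+f_i(a+b)+f_i(a+c)+f_i(b+c)=f_i(a+b+c)+i\det(\bar a,\bar b,\bar c),
$$

where a bar retains the coordinates $x_1,x_2,x_3$. Substituting $w=a+b+c$ for $c$ does not change the determinant. Therefore

$$
\Lambda_i=n^3\sum_w(-1)^{f_i(w)}\,\mathbb E_{a,b}\,(-1)^{i\det(\bar a,\bar b,\bar w)}.
$$

The expectation does not depend on the $y$-part of $w$. Summing over that part forces the $x$-part to equal $e_1$. For $i=0$ the expectation is $1$. For $i=1$ and $\bar w\ne0$, averaging over $b$ leaves the probability that $\bar a\in\{0,\bar w\}$, which is $1/4$. Hence $\Lambda_0=32n^3$ and $\Lambda_1=8n^3$.

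Finally, $M(u,v)=1-2A_i(u,v)$, where $A_i$ is the adjacency matrix of $\Gamma_i$. Expanding the product gives

$$
\Lambda_i=\sum_{E'\subseteq E(K_4)}(-2)^{|E'|}\hom\big((V(K_4),E'),\Gamma_i\big).
$$

Every proper subgraph of $K_4$ has treewidth at most two. Its counts agree on $\Gamma_0$ and $\Gamma_1$ by Proposition 5.1 and (F2). Only the term $E'=E(K_4)$ survives in the difference, and

$$
\hom(K_4,\Gamma_0)-\hom(K_4,\Gamma_1)=\frac{24n^3}{64}\ne0. \qquad\blacksquare
$$
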